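\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\E}{\mathbb{E}}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}

\begin{document}
\title{A One-Step Convergence Proof for Bilevel Learning with Inexact Stochastic Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A One-Step Convergence Proof for Inexact SGD}
\institute{}
\maketitle

\begin{abstract}
In bilevel learning, hypergradients are computed on sampled data and from approximate lower-level solutions, so they are both noisy and biased. Salehi, Mukherjee, Roberts and Ehrhardt proved that stochastic gradient descent still reaches approximate stationarity with such hypergradients. They reduce the problem to the general theory of biased stochastic gradients, which rests on a recursion with geometric growth. We give a short, self-contained proof that needs no recursion. It examines a single iteration, the first one at which the expected loss fails to drop by a prescribed amount. The resulting bound implies theirs, holds for every step size, has no exponential factor, and has the smallest possible error floor.
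\end{abstract}

\section{Introduction}
Bilevel learning fits the parameters of a variational model, such as a regularizer for image reconstruction, to training data. Given $m$ examples, the task is
\begin{subequations}\label{problem}
\begin{align}
 \min_{\theta\in\mathbb{R}^d}\Big\{f(\theta)&:=\frac1m\sum_{i=1}^m f_i(\theta)\Big\},
 \qquad f_i(\theta):=g_i(\hat x_i(\theta)),\\
 \text{s.t.}\quad \hat x_i(\theta)&:=\arg\min_{x\in\mathbb{R}^n}h_i(x,\theta),
 \qquad i=1,\dots,m,
\end{align}
\end{subequations}
where $h_i(\cdot,\theta)$ is a strongly convex reconstruction objective and $g_i$ is a loss. For large problems one samples the examples and solves the lower-level problems only to a tolerance. Salehi, Mukherjee, Roberts and Ehrhardt \cite{source} call the resulting method inexact stochastic gradient descent (ISGD). Their main theorem \cite[Theorem~1]{source} assumes that the $f_i$ are smooth and bounded below, and that the hypergradient errors are bounded in mean square. It provides $c_1,\dots,c_5>0$ such that, for step sizes $0<\alpha\le c_1/L$,
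\begin{equation}\label{target}
 \min_{0\le t\le T-1}\E\|\nabla f(\theta^t)\|^2
 \le\frac{c_2(1+c_3L\alpha^2)^T}{\alpha T}\,\delta_0+c_4L\alpha+c_5 .
\end{equation}
Here $L$ is the Lipschitz constant of $\nabla f$ and $\delta_0=f(\theta^0)-\inf f$. The constants may depend on the problem, the sampling and the error level, but not on $\theta^0$, $\alpha$ or $T$.

The difficulty is that the sampling noise can grow with the loss, while the noise can in turn increase the loss. The proof in \cite{source} starts from the expected smoothness, or ABC, inequality of Khaled and Richt\'arik \cite[Proposition~2]{KR}. Two further lemmas and a proposition turn it into the biased ABC condition, and then \cite[Theorem~3]{zoo}, the biased version of \cite[Theorem~2]{KR}, is invoked. Behind these theorems lies a recursion in which the expected suboptimality may be multiplied by $1+\mathcal{O}(\alpha^2)$ at every step. It is handled by telescoping with geometric weights \cite{KR,handbook}, following \cite{stich}, or by unrolling it \cite{myths}. The later analysis of ISGD with decaying schedules \cite{sequel} also goes through the ABC inequality and a weighted descent estimate.

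In contrast, a deterministic descent method never leaves its initial sublevel set, and it can take only a bounded number of steps of a given decrease \cite[Section~1.2.3]{nesterov}. Stopping times bring related reasoning to stochastic methods under generalized smoothness \cite{faw,li}, at the price of working with a stopped random process.

\paragraph{\textbf{Contributions:}}
We apply the deterministic reasoning to the numbers $\E f(\theta^k)$. At the first iteration where they fail to drop by more than $\delta_0/T$, the expected loss has not yet exceeded its initial value. This bounds the noise at that iteration, and one use of the descent inequality there proves \eqref{target} in a stronger form. No recursion, weights or biased ABC condition are needed. What we add is this choice of iteration, which we have not seen used for bounds of the type \eqref{target}. The estimates made at that iteration are standard, and we prove them in full. The second-moment computation is that of \cite[Lemma~1 and Proposition~2]{KR}, the expected descent step goes back at least to \cite{GL}, and the bias is absorbed as in \cite{AS,source}.

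\section{The Algorithm}
Let $\mathcal{D}$ be the law of a random vector $v\in\mathbb{R}^m$ with $\E[v_i]=1$ for all $i$, and put $f_v:=\frac1m\sum_i v_if_i$. Then $\E[\nabla f_v(\theta)]=\nabla f(\theta)$ for each fixed $\theta$. Algorithm~\ref{alg} recalls the method of \cite{source}. The lower-level problems affect the analysis only through the errors $e_k$. These may be biased, and may depend on $v^k$ and on the whole past.

\begin{algorithm}
\caption{ISGD \cite{source}}\label{alg}
\begin{algorithmic}[1]
\State Fix $\theta^0\in\mathbb{R}^d$ and $\alpha>0$.
\For{$k=0,1,\dots$}
 \State Draw $v^k\sim\mathcal{D}$ independently of the past.
 \State From approximate lower-level solutions, obtain $z_k=\nabla f_{v^k}(\theta^k)+e_k$.
 \State Set $\theta^{k+1}=\theta^k-\alpha z_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}
\begin{assumption}\label{ass}
Each $f_i$ is differentiable and bounded below, the gradients $\nabla f_i$ and $\nabla f$ are Lipschitz with constants $L_i>0$ and $L>0$, and $\E[v_i^2]<\infty$ for all $i$.
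\end{assumption}
In \cite{source} the condition $\E[v_i^2]<\infty$ is stated in Proposition~1, from which the theorem is deduced. Example~\ref{ex:moment} shows that it cannot be dropped.

\paragraph{\textbf{Notation.}}
We write $f^*:=\inf f$, $f_i^*:=\inf f_i$, $\delta_0:=f(\theta^0)-f^*$, and
\[
 A:=\max_i L_i\,\E[v_i^2],\qquad
 C:=2A\Big(f^*-\frac1m\sum_{i=1}^m f_i^*\Big)\ge0,\qquad
 \sigma:=\sqrt{2A\delta_0+C}.
\]
The quantity $\E\|e_k\|^2$ is the one denoted by $\E[\epsilon_k^2]$ in \cite{source}.

\begin{theorem}\label{main}
\textbf{Convergence:} Suppose that Assumption~\ref{ass} holds and that $\E\|e_k\|^2\le\tau$ for all $k$. Then, for every $\alpha>0$ and $T\ge1$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{bound}
 \min_{0\le t\le T-1}\E\|\nabla f(\theta^t)\|^2
 \le\frac{2\delta_0}{\alpha T}+L\alpha\big(\sigma+\sqrt\tau\big)^2+\tau .
\end{equation}
In particular, taking $\tau>0$, inequality \eqref{target} holds with any $c_1>0$ and with
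\[
 c_2=2,\qquad c_3=2A,\qquad c_4=2(C+\tau),\qquad c_5=\tau .
\]
\end{theorem}

We also recover the complexity bound of \cite[Corollary~1]{source}. As in the proof given there, the error level is tied to the target accuracy.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{main}, let $0<\delta\le1$, $\tau\le\delta$ and $\alpha=\delta$. Then $\min_{0\le t\le T-1}\E\|\nabla f(\theta^t)\|^2=\mathcal{O}(\delta)$ for all $T\ge\delta^{-2}$.
\end{corollary}

The only preparation is the textbook descent lemma.

\begin{lemma}\label{lem}
Let $\varphi$ be bounded below with $M$-Lipschitz gradient, $M>0$. Then, for all $\theta,u\in\mathbb{R}^d$,
\begin{align}
 \varphi(\theta+u)&\le\varphi(\theta)+\langle\nabla\varphi(\theta),u\rangle+\tfrac M2\|u\|^2,\label{descent}\\
 \|\nabla\varphi(\theta)\|^2&\le2M\big(\varphi(\theta)-\inf\varphi\big).\label{self}
\end{align}
\end{lemma}
\begin{proof}
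For \eqref{descent}, integrate $\frac{d}{ds}\varphi(\theta+su)\le\langle\nabla\varphi(\theta),u\rangle+Ms\|u\|^2$ over $s\in[0,1]$. For \eqref{self}, take $u=-\nabla\varphi(\theta)/M$ in \eqref{descent}. \qed
\end{proof}

\paragraph{\textbf{Proof of Theorem~\ref{main}.}}
\emph{Step 1: the iteration.} Let $F_k:=\E f(\theta^k)\in[f^*,\infty]$. The inequality $F_{k+1}<F_k-\delta_0/T$ cannot hold for all $k=0,\dots,T-1$, since that would give $F_T<f^*$. Let $t\le T-1$ be the first index at which it fails. Every earlier step lowered $F_k$, so
\begin{equation}\label{stall}
 F_t-f^*\le\delta_0\qquad\text{and}\qquad F_t-F_{t+1}\le\delta_0/T .
\end{equation}
Note that $t$ is not random.

\smallskip\noindent
\emph{Step 2: the noise at that iteration.} We use in turn the convexity of $\|\cdot\|^2$ with the independence of $v^t$ and $\theta^t$, then \eqref{self} for each $f_i$, and then \eqref{stall}:
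\[
 \E\|\nabla f_{v^t}(\theta^t)\|^2
 \le\frac1m\sum_{i=1}^m\E[v_i^2]\;\E\|\nabla f_i(\theta^t)\|^2
 \le2A(F_t-f^*)+C\le\sigma^2 .
\]
The triangle inequality in mean square now gives $\E\|z_t\|^2\le(\sigma+\sqrt\tau)^2$.

\smallskip\noindent
\emph{Step 3: one descent step.} The vector $G:=\nabla f(\theta^t)$ is the conditional mean of $\nabla f_{v^t}(\theta^t)$ given $\theta^t$. Hence $R:=\E\|G\|^2$ is finite, and
\[
 \E\langle G,z_t\rangle=R+\E\langle G,e_t\rangle\ge\tfrac12(R-\tau),
\]
because $2\langle G,e_t\rangle\ge-\|G\|^2-\|e_t\|^2$. By \eqref{stall} and by \eqref{descent} for $f$ with $u=-\alpha z_t$,
\begin{equation}\label{step}
 \frac{\delta_0}{T}\ge F_t-F_{t+1}\ge\alpha\,\E\langle G,z_t\rangle-\frac{L\alpha^2}{2}\,\E\|z_t\|^2 .
\end{equation}
The right-hand side is at least $\frac\alpha2\big(R-\tau-L\alpha(\sigma+\sqrt\tau)^2\big)$, which proves \eqref{bound}.

Finally, $(\sigma+\sqrt\tau)^2\le4A\delta_0+2(C+\tau)$, so the right-hand side of \eqref{bound} is at most
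\[
 \frac{2(1+2AL\alpha^2T)}{\alpha T}\,\delta_0+2(C+\tau)L\alpha+\tau .
\]
Since $1+xT\le(1+x)^T$ for $x\ge0$, this gives \eqref{target}. \qed

\paragraph{\textbf{Proof of Corollary~\ref{cor}.}}
With these parameters, the right-hand side of \eqref{bound} is at most $\big(2\delta_0+L(\sigma+1)^2+1\big)\delta$. \qed

\medskip
The proofs are now complete. The two remarks below compare the constants with those of earlier work.

\begin{remark}
The proof in \cite{source} yields a family of constants, and the same index $t$ recovers every member of it. Let $A',B',C'\ge0$ be any numbers such that
\[
 \E\|\nabla f_v(\theta)\|^2\le2A'(f(\theta)-f^*)+B'\|\nabla f(\theta)\|^2+C'
 \qquad\text{for all }\theta .
\]
Let $\zeta>\frac12$ and $\eta>0$, and put $b:=1-\frac1{2\zeta}$ and $\kappa:=1+\frac1\eta$. The constants of \cite{source} are
\[
 c_1=\frac{b}{\kappa B'},\quad c_2=\frac2b,\quad c_3=\kappa A',\quad
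 c_4=\frac{\kappa C'+(1+\eta)\tau}{b},\quad c_5=\frac{\zeta\tau}{b},
\]
with $c_1=\infty$ if $B'=0$. There $\tau$ bounds the sum of the $\E\|e_k\|^2$, whereas here it need only bound each term. Young's inequality and \eqref{stall} give
\[
 \E\langle G,z_t\rangle\ge bR-\tfrac12\zeta\tau,\qquad
 \E\|z_t\|^2\le\kappa(2A'\delta_0+B'R+C')+(1+\eta)\tau .
\]
Insert these in \eqref{step}. If $\alpha\le c_1/L$, the coefficient of $R$ is at least $\alpha b/2$, and so
\[
 R\le\frac{c_2(1+c_3L\alpha^2T)}{\alpha T}\,\delta_0+c_4L\alpha+c_5 .
\]
This implies \eqref{target} with exactly these constants.
\end{remark}

\begin{remark}
The weighted argument can also be refined to avoid the exponential factor. In \cite{KR} a sum of weights $\sum_{k=1}^T(1+a)^{-k}$ is bounded below by $T(1+a)^{-T}$, whereas evaluating it gives the lower bound $T/(1+aT)$. Step~1 reaches the linear factor without introducing the weights.
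\end{remark}

\section{Examples}
Imaging experiments with ISGD are reported in \cite{source,sequel}. Here we test Theorem~\ref{main} on an instance of \eqref{problem} that can be solved by hand. Take $m=n=d=1$, $h_1(x,\theta)=\frac12(x-\theta)^2$ and $g_1(x)=\frac12x^2$, so that $f(\theta)=\frac12\theta^2$, $L=L_1=1$ and $C=0$. Observe that for $\alpha=T^{-1/2}$ and $T\to\infty$, the right-hand side of \eqref{target} tends to $c_5$.

\begin{example}[The error floor is optimal]
Let $v\equiv1$, $\theta^0=\sqrt\tau$ and $e_k\equiv-\sqrt\tau$. The iterates never move, so $\|\nabla f(\theta^k)\|^2=\tau$ for all $k$. Hence \eqref{target} forces $c_5\ge\tau$, and Theorem~\ref{main} attains this value. For comparison, $\zeta\tau/b\ge2\tau$ for every $\zeta>\frac12$.
\end{example}

\begin{example}[The noise term is optimal up to a factor of two]
Let $e_k\equiv0$ and $\theta^0\ne0$. Then $\theta^{k+1}=(1-\alpha v^k)\theta^k$, so for $k\ge1$
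\begin{equation}\label{exact}
 \E\|\nabla f(\theta^k)\|^2=2\delta_0\big(1-2\alpha+\alpha^2\E[v^2]\big)^k .
\end{equation}
Given $0<\alpha\le2$, let $v=2/\alpha$ with probability $\alpha/2$ and $v=0$ otherwise. Then $A=\E[v^2]=2/\alpha$, and the left-hand side of \eqref{bound} equals $2\delta_0=\frac12L\alpha\sigma^2$ for every $T$.
\end{example}

\begin{example}[Second moments are needed]\label{ex:moment}
If $\E[v^2]=\infty$ in \eqref{exact}, the left-hand side of \eqref{target} equals $2\delta_0$ for all $\alpha$ and $T$. Then \eqref{target} would force $c_5\ge2\delta_0$ for every $\theta^0$, which is impossible.
\end{example}

\section{Conclusions and future work}
The convergence theorem of \cite{source} follows from a single descent step, taken at the first iteration where the expected loss stalls. The argument produces one good index, which is exactly what \eqref{target} asserts. It does not control weighted averages or late iterates, for which the recursion remains useful \cite{KR,myths}. It would be interesting to know whether an equally short argument covers the decaying step sizes and accuracies of \cite{sequel}.

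\end{document}
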